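\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Erra}{\mathrm{Err}_{\mathrm{approx}}}
\newcommand{\Errb}{\mathrm{Err}_{\mathrm{base}}}

\begin{document}
\title{Iterative Approximate Cross-Validation\\ Without Convexity or Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
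\maketitle

\begin{abstract}
Approximate cross-validation predicts the effect of deleting a training point without retraining on the remaining data. For iterative algorithms, the usual guarantees need a smooth loss, and without convexity they deteriorate exponentially with training time. We show that, for stochastic gradient methods, bounded memory can replace both conditions. Consider any iterative algorithm whose state fits in $s$ bits, run for $m$ epochs on randomly sampled batches from any dataset of size $n$. We prove that the distribution of a leave-one-out iterate is approximated by reweighting the full-data run with a linear function of the number of times the deleted point was sampled. The average total variation error is $O(sm\log n/n)$. Up to logarithms, this is the square of the worst-case effect of a deletion, and no method that only observes polynomially many full-data runs does better. For smooth non-convex SGD in exact arithmetic, we deduce a guarantee that is polynomial in training time. For i.i.d.\ data, the same weights give an asymptotically valid confidence interval for the test error from one run, with no held-out data, when $s^2m\ll n$ up to logarithms.
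\end{abstract}

\section{Introduction}\label{sec:intro}

Leave-one-out cross-validation (CV) asks what a learning algorithm would have produced if one of its $n$ training points had been absent. The same question underlies influence diagnostics and data attribution. Answering it by refitting takes $n$ training runs. A large literature shows how to avoid these runs when the fitted model exactly minimizes a well-conditioned objective \citep{beirami,koh,giordano,rad,wilson}.

\paragraph{Background: approximate CV along a trajectory}
\citet{luo} removed the requirement of exact minimization. Their method, iterative approximate CV (IACV), expands gradients around the full-data iterate $\htheta^{(t)}$ in order to track the leave-one-out iterates $\htheta^{(t)}_{-i}$ at every step $t$. For stochastic gradient descent (SGD) with expected batch size $K$, they bound its error by $O(1/(nK))$. The baseline that ignores the deletion has error $O(1/n)$. Their proof uses a Lipschitz Hessian and a contraction condition, which is a form of strong convexity.

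\paragraph{The challenge: non-convex and nonsmooth training}
Many models that are trained by early-stopped iterations satisfy neither condition. Without contraction, perturbation bounds rest on Gr\"onwall's inequality and grow exponentially with training time \citep{hardt,hara,schioppa}. With a constant step size they say nothing after $O(\log n)$ steps. For quantized networks, hard thresholding or boosted trees, there is no useful derivative to start from.

When training is chaotic, two runs that share a random seed and differ in one data point do drift apart. A more meaningful target is then the \emph{distribution} of $\htheta^{(t)}_{-i}$ over seeds \citep{mlodozeniec}. But an expansion of the individual trajectories is of little help in controlling this distribution once they have separated.

\paragraph{Our contribution: bounded memory in place of regularity}
We address the following question.
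\begin{quote}
Can the effect of deleting a point be predicted from full-data training, to second order and over many epochs, with no regularity condition on the training loss?
\end{quote}
We show that it can. Suppose that the state of the algorithm fits in $s$ bits, and that each point enters each batch independently with probability $q=K/n$. Let $N_i$ be the number of times point $i$ is sampled, and let $m=\bbE N_i$ be the number of epochs. For every dataset and all functions $f_1,\dots,f_n$ with values in $[0,1]$, Theorem~\ref{th:approx} gives
\begin{equation}\label{eq:intro}
\frac1n\sum_{i=1}^n\left|\bbE f_i(\htheta_{-i})-\bbE f_i(\htheta)+\frac{\mathrm{Cov}(f_i(\htheta),N_i)}{1-q}\right|
\;\le\;16\Big(6+\log_2\frac nK\Big)\frac{sm}{n}.
\end{equation}
Without the covariance term, the left side can be of order $\sqrt{sm/n}$, up to a logarithm. Thus a first-order correction squares the error, as it would for a smooth function, although the update rule is arbitrary.

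The reason is that the omitted terms describe interactions between different visits to the same point. Such an interaction must be carried by the state during the time between the visits, and the state can hold only $s/n$ bits about the visits to a typical point.

Four further results build on~\eqref{eq:intro}.
\begin{itemize}
\item The covariance term gives an estimate of the gap between the CV loss and the training loss. Its worst-case Monte Carlo cost is smaller than that of retraining by a factor of order $n/(sm)$ (Theorem~\ref{th:cv}).
\item For i.i.d.\ data, one run gives an estimate of the test error of the trained model, and a confidence interval (Theorem~\ref{th:risk}).
\item For smooth non-convex SGD in exact arithmetic, the results hold for Lipschitz evaluation losses, with $s$ proportional to the \emph{logarithm} of the Gr\"onwall factor (Theorem~\ref{th:smooth}).
\item The rate $sm/n$, and hence the horizon of $n/s$ epochs, is optimal up to logarithms (Theorem~\ref{th:lower}).
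\end{itemize}
To our knowledge, these are the first second-order guarantees for approximate CV that cover general non-convex SGD, with no injected noise, for polynomially many epochs. They require $s\ll n$, and so do not cover heavily overparametrized models.

\subsection{Additional Related Literature}

The covariance in~\eqref{eq:intro} is a known formula. It is the infinitesimal jackknife for bagged estimators \citep{efron14,wager}, and it is closely related to the bootstrap estimate of optimism \citep{efron83}. What is new here is that this derivative predicts a complete deletion for arbitrary update rules. Out-of-bag estimation \citep{breiman} and the stability theorem for bagging of \citet{soloff} also hold for arbitrary algorithms. Both rely on points that are never sampled. The expected number of these is at most $ne^{-m}$, so neither is informative after $\log n$ epochs. Our results are mainly of interest beyond that point.

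Other guarantees along a trajectory concern linear models. \citet{patil} prove consistency of exact leave-one-out CV for least squares gradient descent. \citet{tan} estimate the risk of proximal SGD under Gaussian designs, with a constant of order $T^T$ after $T$ steps. For convex problems solved to convergence, recent work handles nonsmooth penalties \citep{bellec,lin}. These results allow the dimension to be proportional to $n$, which ours do not. \citet{mlodozeniec} advocate the distributional target that we use. They show that the unrolled derivative of non-convex SGD converges to an influence function near local minima. That result identifies the limit of a derivative, whereas we bound the error of predicting a finite deletion.

Mutual information bounds the bias of the training loss by $O(\sqrt{s/n})$ \citep{russo,xu}. Theorem~\ref{th:risk} shows that reweighting removes this leading term. \citet{blanc} shows that subsampling alone makes adaptive queries stable. His information bound grows linearly in the number of possible outputs of a query, which here would be exponential in $s$.

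Our proof borrows two ideas. Lemma~\ref{lem:info} is the entropy argument behind Chang's inequality \citep{impagliazzo}. Cutting a stream at dyadic scales, and charging each cut to the memory of the algorithm, is how \citet{dinur} bounds the ability of a streaming algorithm to distinguish sampling with and without replacement; see also \citet{jaeger}.

\section{Count-Weighted Approximate CV}\label{sec:method}

\subsection{Framework}

Let $\calZ=\{Z_i\}_{i=1}^n$ be the data, let $1\le K\le n/2$, and put $q=K/n$. We use the sampling scheme of \citet{luo}: each index belongs to the batch $S_t$ with probability $q$, independently over indices and steps. The full-data and leave-one-out iterates start from a common state and evolve by
\begin{equation}\label{eq:iter}
\htheta^{(t)}=\Phi_t\big(\htheta^{(t-1)},\calZ_{S_t},\xi_t\big),\qquad
\htheta^{(t)}_{-i}=\Phi_t\big(\htheta^{(t-1)}_{-i},\calZ_{S_t\setminus\{i\}},\xi_t\big).
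\end{equation}
Here $\calZ_S$ is the unordered multiset $\{Z_i:i\in S\}$, and $\xi_t$ is auxiliary randomness. The data, the initial state, the batches and the $\xi_t$ are mutually independent. The state lies in a standard Borel space and includes everything the algorithm stores, such as momentum. The maps $\Phi_t$ are arbitrary fixed measurable maps. This covers SGD, proximal SGD and Adam, on any loss.

Fix any number of steps $T\ge1$. We write $\htheta=\htheta^{(T)}$ and $\htheta_{-i}=\htheta^{(T)}_{-i}$, and denote their laws by $\mu$ and $\mu_{-i}$. The visit counts and the number of epochs are
\[
N_i=\sum_{t=1}^T\one\{i\in S_t\},\qquad m=Tq.
\]
Unless stated otherwise, the dataset is fixed and expectations are over the randomness of training. Let $\ell(z;\theta)$ be an evaluation loss, which need not be the training loss. Our targets are the laws $\mu_{-i}$ and the difference between the CV loss and the training loss,
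\[
\Gap=\frac1n\sum_{i=1}^n\bbE\big[\ell(Z_i;\htheta_{-i})-\ell(Z_i;\htheta)\big].
\]

\subsection{Estimation Procedure}

Deleting point $i$ is the same as conditioning on the event that it is never sampled. So, for bounded $f$,
\begin{equation}\label{eq:oob}
\bbE f(\htheta_{-i})=\bbE\big[W_if(\htheta)\big],\qquad
W_i=\prod_{t=1}^T\frac{\one\{i\notin S_t\}}{1-q}=\prod_{t=1}^T\Big(1-\frac{\one\{i\in S_t\}-q}{1-q}\Big).
\end{equation}
This identity is exact, but $W_i$ has variance at least $e^m-1$. We expand the product and keep only the constant and linear terms. This gives the weight $w_i$ and the signed measure $\widetilde\mu_{-i}$ defined by
\begin{equation}\label{eq:weight}
w_i=1-\frac{N_i-m}{1-q},\qquad \widetilde\mu_{-i}(A)=\bbE\big[w_i\one\{\htheta\in A\}\big].
\end{equation}
The weight $w_i$ has mean one and variance $m/(1-q)\le2m$.

\paragraph{Estimating the CV gap}
Take two independent full-data runs, with outputs $\htheta,\htheta'$ and counts $N_i,N_i'$, and compute
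\begin{equation}\label{eq:pair}
\Gamma_i=-\frac{\big(\ell(Z_i;\htheta)-\ell(Z_i;\htheta')\big)(N_i-N_i')}{2(1-q)},\qquad \Gamma=\frac1n\sum_{i=1}^n\Gamma_i.
\end{equation}
Then $\bbE\Gamma_i=\bbE[(w_i-1)\ell(Z_i;\htheta)]$. Let $\widehat\Gap$ be the average of $\Gamma$ over $R$ independent pairs of runs.

\paragraph{Estimating the test error}
From a single run, with $\bar N=\frac1n\sum_iN_i$, compute
\begin{equation}\label{eq:riskhat}
\widehat\Risk=\frac1n\sum_{i=1}^n\Big(1-\frac{N_i-\bar N}{1-q}\Big)\ell(Z_i;\htheta).
\end{equation}

\section{Computation and Memory Complexity}

The training algorithm is not modified. Each run keeps $n$ counters, at an expected cost of $K$ increments per step. An estimate can be reported at any step, for the cost of evaluating the loss on the training set. By comparison, IACV with $p$ parameters stores $n$ parameter vectors and spends order $np^2$ operations per step.

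Because the targets are averages over seeds, the remaining cost is the number of runs. Table~\ref{tab:cost} compares this with direct retraining, where the gap is estimated by deleting a randomly chosen point in each run. The first entry comes from Theorem~\ref{th:cv}, and the entry below it from $\bbE\Gamma_i^2\le m$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Target & Count weighting & Direct retraining\\\hline
CV gap & $1+sm/(n\delta^2)$ & $1/\delta^2$\\\hline
All $n$ individual effects & $1+m/\delta^2$ & $n/\delta^2$\\\hline
\end{tabular}
\caption{Order of the number of runs that guarantees Monte Carlo error $\delta$, for a loss with values in $[0,1]$.}\label{tab:cost}
\end{table}

In a smooth and strongly convex problem, IACV remains the better tool for individual leave-one-out iterates, since it obtains them from one run.

\section{Accuracy Guarantees}\label{sec:guarantees}

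For signed measures of total mass one, let $\dtv(\mu,\mu')=\sup_{0\le f\le1}|\int f\,d(\mu-\mu')|$. We compare the error of the approximation~\eqref{eq:weight} with that of the baseline that ignores the deletion:
\[
\Erra=\frac1n\sum_{i=1}^n\dtv(\mu_{-i},\widetilde\mu_{-i}),\qquad
\Errb=\frac1n\sum_{i=1}^n\dtv(\mu_{-i},\mu).
\]

\subsection{Guarantees for an Arbitrary Dataset}

We make one assumption, which limits the information that the state can hold. Logarithms are natural unless a base is shown.

\begin{assumption}\label{asm:memory}
There are a number $s\ge1$ and probability measures $\nu_1,\dots,\nu_T$ such that, for every step $t$, state $\theta$ and batch $\calZ'$,
\[
\KL\big(\mathrm{Law}(\Phi_t(\theta,\calZ',\xi_t))\,\big\|\,\nu_t\big)\le s.
\]
\end{assumption}
\noindent In particular, the assumption holds if at most $e^s$ states are possible at each step, by taking $\nu_t$ uniform on them.

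\begin{theorem}[Approximation Error]\label{th:approx}
Under Assumption~\ref{asm:memory}, for every dataset and every $T\ge1$,
\[
\Errb\le9\sqrt{\frac{s(m+1)}{n}}
\qquad\text{and}\qquad
\Erra\le\varepsilon:=16\Big(6+\log_2\frac nK\Big)\frac{sm}{n}.
\]
\end{theorem}

The second bound is~\eqref{eq:intro}. The first is a stability theorem for SGD with an arbitrary loss. It says that, as long as $s(m+1)\ll n$, an observer who knows the entire dataset cannot tell from the final state whether a typical point was used.

\begin{theorem}[CV Error]\label{th:cv}
Suppose that Assumption~\ref{asm:memory} holds and that each function $\ell(Z_i;\cdot)$ takes values in an interval of length $\rho$. Then
\[
\bbE\big|\widehat\Gap-\Gap\big|\le\rho\left(\varepsilon+5\sqrt{\frac{sm}{nR}}\right).
\]
\end{theorem}

Only the variation of the loss over likely outputs matters here. Suppose $\ell\in[0,1]$, and let $\Theta_0$ be a set with probability at least $1-\delta$ under $\mu$ and under each $\mu_{-i}$. Clipping each $\ell(Z_i;\cdot)$ to its range on $\Theta_0$ changes $\Gap$ by at most $2\delta$. Since $|\Gamma|\le T$, it changes $\widehat\Gap$ by at most $4T\delta$ in expected absolute value. So $\rho$ may be measured on $\Theta_0$, at the price of an additive $6T\delta$.

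For example, suppose that the losses fluctuate across seeds at the usual scale $\rho\approx K^{-1/2}$. Up to logarithms, the two terms in Theorem~\ref{th:cv} are then $sT\sqrt K/n^2$ and $\sqrt{sT/R}/n$. Both are $o(1/n)$ when $sT\ll\min(\sqrt n,R)$. The theorem can therefore resolve a gap of the classical size $1/n$, without differentiability.

\paragraph{When is the assumption satisfied?}
An algorithm that stores $p$ numbers of $b$ bits each satisfies it with $s=pb$. If at most $k$ of the numbers are nonzero, we can take $s=k(b+\log(ep))$. Thus sparse iterations, such as stochastic hard thresholding, are covered even when $p\gg n$. If the update lands in the ball of radius $r$ in $\bbR^p$ and $N(0,\sigma^2\mathbf I_p)$ noise is then added, the choice $\nu_t=N(0,(\sigma^2+r^2/p)\mathbf I_p)$ bounds the divergence by $\frac p2\log(1+r^2/(p\sigma^2))$. Noise of any inverse polynomial size is therefore enough.

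The proof of Theorem~\ref{th:approx} needs less than Assumption~\ref{asm:memory}. It suffices that at most $e^s$ states be reachable from any given state in any given number of steps up to $n/(2K)$; see Lemma~\ref{lem:info}. For stochastic gradient boosting \citep{friedman} with $K=n/2$, this makes $s$ the description length of one tree, and $\varepsilon=56sT/n$.

\paragraph{Bounds that do not grow with time}
Suppose that the algorithm forgets its past, in the sense that deleting point $i$ only during the last $T_0$ steps produces a law within total variation distance $\delta$ of $\mu_{-i}$. Count visits during those steps only, and apply Theorem~\ref{th:approx} from the random initial state $\htheta^{(T-T_0)}$. This gives $\Erra\le\varepsilon+\delta$, with $\varepsilon$ computed from $m=T_0q$, however large $T$ is.

\subsection{Guarantees for the Test Error of a Single Run}

In this subsection $Z_1,\dots,Z_n$ are i.i.d.\ from a distribution $P$, and expectations include the data. Let $\Risk(\theta)$ and $\sigma^2(\theta)$ be the mean and variance of $\ell(Z;\theta)$ for $Z\sim P$. Let $\widehat\sigma^2$ be the empirical variance of the $n$ losses $\ell(Z_i;\htheta)$, and put
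\[
v=\bbE w_i^2=1+\frac{m}{1-q}.
\]

\begin{theorem}[Test Error]\label{th:risk}
Suppose that Assumption~\ref{asm:memory} holds and $\ell\in[0,1]$. Then, for every $P$,
\[
\bbE\big|\widehat\Risk-\Risk(\htheta)\big|\le2\sqrt{v/n}+2\varepsilon\log(en).
\]
Moreover, consider any sequence of problems with $s^2(m+1)\log^4n/n\to0$ and $\bbP(\sigma(\htheta)\ge c)\to1$ for some fixed $c>0$. Then
\[
\frac{\widehat\Risk-\Risk(\htheta)}{\widehat\sigma\sqrt{v/n}}\ \Longrightarrow\ N(0,1).
\]
\end{theorem}

The target here is the test error of the model that was actually trained. The reweighted training set behaves like an independent test set of size $n/v$, even if every point has been used many times. The unweighted training loss, in contrast, is only guaranteed to be within $O(\sqrt{s/n})$ of the test error. Our bound improves on this when $m\ll s\ll n/m^2$, up to logarithms.

Some intuition comes from the identity $\bbE[w_i\one\{i\in S_t\}]=0$. It implies that a $w$-weighted sum of a centered function of the data is uncorrelated with every batch sum. Data fission \citep{leiner} creates this kind of orthogonality by adding noise to the data. In SGD, the sampling of batches has already supplied the noise.

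\subsection{Guarantees for Non-Convex SGD in Exact Arithmetic}

Finite precision is not needed when the training loss is smooth. Consider proximal SGD on $\bbR^p$, from a fixed initial point, with training loss $\ell_0$ and a closed proper convex penalty $h$:
\begin{equation}\label{eq:sgd}
\htheta^{(t)}=\mathrm{prox}_{\alpha_th}\Big(\htheta^{(t-1)}-\alpha_t\sum_{i\in S_t}\nabla\ell_0(Z_i;\htheta^{(t-1)})\Big).
\end{equation}
Let $\eta=K\sum_{t\le T}\alpha_t$ be the elapsed training time.

\begin{assumption}\label{asm:smooth}
For every $z$, the gradient $\nabla\ell_0(z;\cdot)$ has norm at most $G$ and is $L$-Lipschitz. The evaluation loss $\ell(z;\cdot)$ is $G$-Lipschitz and takes values in $[0,1]$.
\end{assumption}

\begin{theorem}[Smooth Non-Convex SGD]\label{th:smooth}
Under Assumption~\ref{asm:smooth}, define $\varepsilon$ using
\[
s=p\Big(L\eta+\log\big(3+2G^2\eta\,n^4T^3\big)\Big).
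\]
Then the iterates~\eqref{eq:sgd} satisfy
\[
\frac1n\sum_{i=1}^n\Big|\bbE\,\ell(Z_i;\htheta_{-i})-\bbE\big[w_i\,\ell(Z_i;\htheta)\big]\Big|\le\varepsilon+\frac8{n^2}.
\]
The bounds of Theorem~\ref{th:cv} (with $\rho=1$) and Theorem~\ref{th:risk} hold with this $s$ and an added term $8/n^2$. The limit in Theorem~\ref{th:risk} holds under the conditions stated there.
\end{theorem}

Up to logarithms, the error is $p(1+L\eta)m/n$. The Gr\"onwall factor $e^{L\eta}$ appears only through its logarithm. For example, take $K=n/2$ and $\alpha_t=1/(LK)$. Then the guarantee lasts for about $\sqrt{n/p}$ steps, while a pathwise bound lasts for about $\log n$.

\section{Limits of the Approximation}\label{sec:lower}

Both rates in Theorem~\ref{th:approx} are sharp up to logarithms. The second cannot be improved by a different estimator that only observes full-data runs.

\begin{theorem}[Lower Bounds]\label{th:lower}
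Let $Z_i=i$ for $i\in[n]$.
\begin{enumerate}
\item[(a)] Let $k$ divide $n$, let $nm\ge2k$, and put $s=k\log(nT+1)$. There are an algorithm satisfying Assumption~\ref{asm:memory} and a loss with values in $\{0,1\}$ such that
\[
\Errb\ge\Gap\ge\tfrac14\sqrt{km/n}-\varepsilon.
\]
\item[(b)] Let $s\ge2$ and $R\ge1$ be integers, and let $m\ge2\log(4nR)$. There are two algorithms with state space $\{0,1\}^s$, and a loss with values in $\{0,1\}$, with the following property. Any estimator of $\Gap$ computed from the batches and iterates of $R$ independent full-data runs has expected absolute error at least
\[
\frac14\min\Big\{1,\frac{sm}{8n\log(4nR)}\Big\}
\]
for one of the two algorithms. If $R\ge8m$, then $\Erra$ is also at least this large for one of them.
\end{enumerate}
\end{theorem}

The horizon for approximating CV from full-data runs is therefore $n/s$ epochs, up to logarithms. Before it, a linear function of the visit counts works for every algorithm. After it, an algorithm has had time to check for the presence of every point, and polynomially many full-data runs need not reveal how it would react to a deletion.

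\section{Conclusion and Discussions}

We have shown that random sampling and bounded memory make the response of an iterative algorithm to a deletion approximately linear. This gives approximate CV for non-convex and nonsmooth training, with an error rate and a horizon that are optimal up to logarithms.

Independent sampling is essential. Under random reshuffling, an algorithm with one bit of memory can compute the parity of $n$ in one pass, and then every deletion changes its output. It would be useful to know what further condition restores the guarantee in that case. Two other questions remain open. One is whether the factor $\log(n/K)$ in Theorem~\ref{th:approx} can be removed. The other is whether the dependence on $m$ in the second term of Theorem~\ref{th:risk} can be improved, since Theorem~\ref{th:lower} concerns a fixed dataset.

\appendix
\section{Proofs}

We write $\MI$ for mutual information. Let $X$ be any function of the data, the initial state, the batches $S_1,\dots,S_t$ and $\xi_1,\dots,\xi_{t-1}$. By data processing and Assumption~\ref{asm:memory},
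\begin{equation}\label{eq:mi}
\MI\big(X;\htheta^{(t)}\big)\le\MI\big((\htheta^{(t-1)},\calZ_{S_t});\htheta^{(t)}\big)
\le\bbE\,\KL\big(\mathrm{Law}(\htheta^{(t)}\mid\htheta^{(t-1)},\calZ_{S_t})\,\|\,\nu_t\big)\le s.
\end{equation}

\subsection{Four lemmas}

Fix the dataset. For an interval of steps $I=\{u+1,\dots,u'\}$, let $\partial I=(\htheta^{(u)},\htheta^{(u')})$ be the pair of states at its ends. Let $V_{I,i}$ indicate that point $i$ is sampled during $I$, and define
\[
\pi_I=\bbE V_{I,i}=1-(1-q)^{|I|}\le q|I|,\qquad W_{I,i}=\frac{1-V_{I,i}}{1-\pi_I},\qquad \widehat\pi_{I,i}=\bbE[V_{I,i}\mid\partial I].
\]
Thus $W_{I,i}$ is the part of the product~\eqref{eq:oob} that belongs to $I$. Finally, put
\[
a_{I,i}=\bbE[W_{I,i}-1\mid\partial I]=\frac{\pi_I-\widehat\pi_{I,i}}{1-\pi_I},\qquad
\kappa_{I,i}=\KL\big(\mathrm{Bern}(\widehat\pi_{I,i})\,\|\,\mathrm{Bern}(\pi_I)\big).
\]

\begin{lemma}\label{lem:cut}
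Let $I_1,\dots,I_k$ be disjoint intervals, and let $Y_j$ be a bounded function of the batches in $I_j$. For bounded $f$,
\[
\bbE\Big[f(\htheta)\prod_jY_j\Big]=\bbE\Big[f(\htheta)\prod_j\bbE[Y_j\mid\partial I_j]\Big].
\]
\end{lemma}
\begin{proof}
We replace the factors one at a time. Let $I_j=\{u+1,\dots,u'\}$. The factors from earlier intervals are determined by the history up to time $u$. By~\eqref{eq:iter}, the conditional expectation of $f(\htheta)$ times the later factors, given the history up to time $u'$, is a function $\psi(\htheta^{(u')})$. Given the history up to time $u$, the law of $(Y_j,\partial I_j)$ depends only on $\htheta^{(u)}$. The expectation therefore involves $Y_j$ only through $\bbE[Y_j\psi(\htheta^{(u')})\mid\htheta^{(u)}]$. This is unchanged when $Y_j$ is replaced by $\bbE[Y_j\mid\partial I_j]$.
\end{proof}

\begin{lemma}\label{lem:info}
For every interval $I$, we have $\sum_i\bbE\kappa_{I,i}\le s$.
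\end{lemma}
\begin{proof}
The variables $V_{I,1},\dots,V_{I,n}$ are independent of each other and of $\htheta^{(u)}$. By subadditivity of conditional entropy and~\eqref{eq:mi},
\[
\sum_i\bbE\kappa_{I,i}=\sum_i\MI\big(V_{I,i};\htheta^{(u')}\mid\htheta^{(u)}\big)
\le\MI\big((V_{I,i})_{i};\htheta^{(u')}\mid\htheta^{(u)}\big)\le s.\qedhere
\]
\end{proof}
\noindent The last inequality also holds if $\htheta^{(u')}$ has at most $e^s$ possible values given $\htheta^{(u)}$. The proof of Theorem~\ref{th:approx} uses Assumption~\ref{asm:memory} only through this lemma, and only for $|I|\le1/(2q)$.

The next lemma bounds the interaction between two short intervals. Its bound is proportional to their length, which will allow us to sum over many of them.

\begin{lemma}\label{lem:pair}
Let an interval $I$ with $q|I|\le1/2$ be split into an earlier interval $I_1$ and a later interval $I_2$. Then
\[
\sum_i\bbE|a_{I_1,i}\,a_{I_2,i}|\le32\,s\,q|I|.
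\]
\end{lemma}
\begin{proof}
Fix $i$. Write $\pi=q|I|$, $d_j=|\widehat\pi_{I_j,i}-\pi_{I_j}|$ and $\kappa_j=\kappa_{I_j,i}$. The second derivative of $x\mapsto\KL(\mathrm{Bern}(x)\|\mathrm{Bern}(y))$ is at least $1/x$. Taylor's theorem and $\pi_{I_j}\le\pi$ therefore give
\[
\kappa_j\ge\frac{d_j^2}{2(\pi+d_j)}.
\]
Hence $d_j^2\le4\pi\kappa_j$ if $d_j\le\pi$, and $d_j\le4\kappa_j$ if $d_j>\pi$. The three cases $d_1>\pi$, $d_1\le\pi<d_2$ and $\max(d_1,d_2)\le\pi$ are covered, in that order, by the three terms of
\[
d_1d_2\le4\kappa_1d_2+4\pi\kappa_2+2\pi(\kappa_1+\kappa_2).
\]
Condition on the history up to the end of $I_1$. Then $\kappa_1$ is fixed and $\widehat\pi_{I_2,i}$ has mean $\pi_{I_2}$, so $d_2\le\widehat\pi_{I_2,i}+\pi_{I_2}$ has mean at most $2\pi$. It follows that
\[
\bbE[d_1d_2]\le\pi\,(10\,\bbE\kappa_1+6\,\bbE\kappa_2).
\]
Since $(1-\pi_{I_1})(1-\pi_{I_2})=1-\pi_I\ge1/2$, we have $|a_{I_1,i}a_{I_2,i}|\le2d_1d_2$. Sum over $i$ and apply Lemma~\ref{lem:info} to $I_1$ and $I_2$.
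\end{proof}

The last lemma handles interactions over long times.

\begin{lemma}\label{lem:product}
Let $a_1,\dots,a_J$ be martingale differences with values in $[-1,1]$, and let $\Delta=\prod_j(1+a_j)-1-\sum_ja_j$. Then $\bbE|\Delta|\le12\sum_j\bbE a_j^2$.
\end{lemma}
\begin{proof}
Put $M=\sum_ja_j$ and $Q=\sum_ja_j^2$. Then $\bbE M^2=\bbE Q$ and $\bbE\Delta=0$, so $\bbE|\Delta|=2\,\bbE\max(-\Delta,0)$. If every $a_j\ge-1/2$, then
\[
\prod_j(1+a_j)-1\ge\sum_j\log(1+a_j)\ge M-Q,
\]
so $-\Delta\le Q$. Otherwise $Q>1/4$. Since the product is nonnegative,
\[
-\Delta\le1+|M|\le4Q+2\sqrt Q\,|M|\le5Q+M^2.
\]
In both cases $\max(-\Delta,0)\le5Q+M^2$, which has mean $6\,\bbE Q$.
\end{proof}

\subsection{Proofs of error bound results}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
{\bf Step 1.} We first decompose $W_i-w_i$. Let $\tau=\lfloor1/(2q)\rfloor$, so that $\tau\ge1/(4q)$. Divide the $T$ steps into $J=\lceil T/\tau\rceil$ consecutive blocks $B_1,\dots,B_J$ of length at most $\tau$. Then $J\le4m+1$. If $J\ge2$, we also have $J\le2T/\tau\le8m$.

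Bisect each block as evenly as possible, and continue until single steps remain. Let $\mathcal I$ be the collection of intervals that are split, and write $I_1,I_2$ for the two parts of $I\in\mathcal I$. Each step lies in at most $\lceil\log_2\tau\rceil\le\log_2(1/q)$ of these intervals. Hence
\begin{equation}\label{eq:length}
\sum_{I\in\mathcal I}q|I|\le m\log_2(1/q).
\end{equation}
Because $W_{I,i}=W_{I_1,i}W_{I_2,i}$,
\[
W_{I,i}-1=(W_{I_1,i}-1)+(W_{I_2,i}-1)+(W_{I_1,i}-1)(W_{I_2,i}-1).
\]
Apply this identity at every split, and note that $w_i=1+\sum_t(W_{\{t\},i}-1)$. We obtain
\begin{equation}\label{eq:decomp}
W_i-w_i=\Big[\prod_jW_{B_j,i}-1-\sum_j(W_{B_j,i}-1)\Big]+\sum_{I\in\mathcal I}(W_{I_1,i}-1)(W_{I_2,i}-1).
\end{equation}

{\bf Step 2.} We now bound $\Erra$. By~\eqref{eq:oob} and $\bbE(W_i-w_i)=0$,
\[
\dtv(\mu_{-i},\widetilde\mu_{-i})=\sup_{|f|\le1/2}\big|\bbE[(W_i-w_i)f(\htheta)]\big|.
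\]
Apply Lemma~\ref{lem:cut} separately to each term of~\eqref{eq:decomp}. With $\Delta_i=\prod_j(1+a_{B_j,i})-1-\sum_ja_{B_j,i}$, this gives
\begin{equation}\label{eq:tv}
2\,\dtv(\mu_{-i},\widetilde\mu_{-i})\le\bbE|\Delta_i|+\sum_{I\in\mathcal I}\bbE|a_{I_1,i}\,a_{I_2,i}|.
\end{equation}
For fixed $i$, the $a_{B_j,i}$ are martingale differences in $j$, because the batches in a block are independent of the earlier history. They lie in $[-1,1]$ because $\pi_{B_j}\le1/2$. Pinsker's inequality gives
\[
a_{B_j,i}^2\le4(\widehat\pi_{B_j,i}-\pi_{B_j})^2\le2\kappa_{B_j,i}.
\]
Put $A_i=\sum_j\bbE a_{B_j,i}^2$. Lemma~\ref{lem:info} yields $\sum_iA_i\le2sJ$.

If $J=1$, then $\Delta_i=0$. Otherwise Lemma~\ref{lem:product} gives $\sum_i\bbE|\Delta_i|\le24sJ\le192sm$. By Lemma~\ref{lem:pair} and~\eqref{eq:length}, the last term of~\eqref{eq:tv} sums over $i$ to at most $32sm\log_2(1/q)$. Therefore
\begin{equation}\label{eq:sum}
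\sum_i\dtv(\mu_{-i},\widetilde\mu_{-i})\le16\,sm\big(6+\log_2(1/q)\big)=n\varepsilon.
\end{equation}
For later use, note that this bound depends only on $s$, $T$ and $q$. It holds for any number of points.

{\bf Step 3.} For the baseline, Lemmas~\ref{lem:cut} and~\ref{lem:product} give
\[
2\,\dtv(\mu_{-i},\mu)\le\bbE\Big|\prod_j(1+a_{B_j,i})-1\Big|\le\sqrt{A_i}+12A_i.
\]
Thus $\dtv(\mu_{-i},\mu)\le3\sqrt{A_i}$ when $\sqrt{A_i}\le1/3$. The same bound is trivial otherwise. By Jensen's inequality, $\Errb\le3\sqrt{2sJ/n}\le9\sqrt{s(m+1)/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cv}]
We may assume $\rho>0$. Theorem~\ref{th:approx} gives $|\bbE\Gamma-\Gap|\le\rho\varepsilon$. It remains to show that $\bbE\Gamma^2\le24\rho^2sm/n$.

Write $\Gamma=-Y/(2n(1-q))$, where
\[
Y=\sum_i\big(\ell(Z_i;\htheta)-\ell(Z_i;\htheta')\big)(N_i-N_i').
\]
Let $D$ be the number of pairs $(t,i)$ such that exactly one of the two runs samples $i$ at step $t$. It is binomial, with mean $\bar D=2nm(1-q)$. Put $U=Y/(\rho\sqrt D)$, with $U=0$ if $D=0$.

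Suppose first that $(\htheta,\htheta')$ is replaced by a copy that is independent of the batches. Given this copy and the set of pairs counted by $D$, the variable $Y$ is a sum of $D$ independent random signs with coefficients of size at most $\rho$. So $U$ is $1$-sub-Gaussian, and $\bbE e^{U^2/4}\le\sqrt2$.

Under the true joint law, the mutual information between $(\htheta,\htheta')$ and the batches is at most $2s$, by~\eqref{eq:mi}. The Donsker--Varadhan inequality gives
\[
\bbE U^2\le4\big(2s+\log\sqrt2\big)\le10s.
\]
On $\{D\le2\bar D\}$ we have $Y^2\le2\rho^2\bar DU^2$. On its complement, $Y^2\le\rho^2D^2\le4\rho^2(D-\bar D)^2$. Hence $\bbE Y^2\le(20s+4)\rho^2\bar D\le24s\rho^2\bar D$, and
\[
\bbE\Gamma^2\le\frac{12\rho^2sm}{n(1-q)}\le\frac{24\rho^2sm}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
Let $X_i$ consist of $Z_i$ and the indicators $\one\{i\in S_t\}$ for $t\le T$. The $X_i$ are i.i.d. Since batches are unordered, the joint law of $(X_1,\dots,X_n,\htheta)$ is invariant under permutations of the $X_i$. Put
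\[
f(z,\theta)=\ell(z;\theta)-\Risk(\theta),\qquad \zeta_i=w_if(Z_i,\htheta),\qquad \calF_i=\sigma(\htheta,X_1,\dots,X_i).
\]
Let $\bar w$ and $\bar f$ be the averages of $w_i$ and $f(Z_i,\htheta)$. The weights in~\eqref{eq:riskhat} equal $1+w_i-\bar w$, so
\begin{equation}\label{eq:riskdecomp}
\widehat\Risk-\Risk(\htheta)=\frac1n\sum_i\zeta_i-(\bar w-1)\bar f.
\end{equation}

{\bf Step 1.} We show that the $\zeta_i$ are close to martingale differences. Let $c_i=\bbE[\zeta_i\mid\calF_{i-1}]$, and write its sign as $g(\htheta,X_{<i})$. By permutation invariance,
\[
\bbE|c_i|=\frac1{n-i+1}\sum_{j\ge i}\bbE\big[w_j\,g(\htheta,X_{<i})f(Z_j,\htheta)\big].
\]
Condition on all the data and on $X_{<i}$. The visits to the first $i-1$ points can then be absorbed into the maps $\Phi_t$. What remains is an algorithm of the form~\eqref{eq:iter} on the points $i,\dots,n$, with the same $s$, $T$ and $q$. Apply~\eqref{eq:sum} to it, with the test functions $g(\cdot,X_{<i})f(Z_j,\cdot)\in[-1,1]$, and then remove the conditioning. This gives
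\[
\sum_{j\ge i}\bbE\big[w_j\,g(\htheta,X_{<i})f(Z_j,\htheta)\big]
\le2n\varepsilon+\sum_{j\ge i}\bbE\big[g(\htheta_{-j},X_{<i})f(Z_j,\htheta_{-j})\big].
\]
Each term of the last sum is zero, because $Z_j$ is independent of $(\htheta_{-j},X_{<i})$. Therefore
\begin{equation}\label{eq:drift}
\frac1n\sum_i\bbE|c_i|\le2\varepsilon\sum_{i=1}^n\frac1{n-i+1}\le2\varepsilon\log(en).
\end{equation}

{\bf Step 2.} The martingale differences $D_i=\zeta_i-c_i$ satisfy $\bbE D_i^2\le\bbE w_i^2=v$. So $\bbE|\frac1n\sum_iD_i|\le\sqrt{v/n}$. Also $|\bar f|\le1$ and $\bbE(\bar w-1)^2\le v/n$. Together with~\eqref{eq:riskdecomp} and~\eqref{eq:drift}, this proves the first claim.

{\bf Step 3.} For the limit theorem we need a law of large numbers. Let $\lambda$ be the law of $X_1$, and let $\lambda_i$ be the conditional law of $X_i$ given $\calF_{i-1}$. By the chain rule and~\eqref{eq:mi},
\[
\sum_i\bbE\,\KL(\lambda_i\|\lambda)=\MI\big((X_1,\dots,X_n);\htheta\big)\le s.
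\]
Suppose that $|\varphi(x,\theta)|\le\psi(x)$ and $\bbE\psi(X_1)^2\le C$. By Cauchy--Schwarz,
\[
\Big|\int\varphi(x,\htheta)\,(\lambda_i-\lambda)(dx)\Big|\le\Big(2\,\dtv(\lambda_i,\lambda)\int\psi^2\,d(\lambda_i+\lambda)\Big)^{1/2}.
\]
Take expectations and average over $i$. Cauchy--Schwarz, Pinsker's inequality and Jensen's inequality give
\begin{equation}\label{eq:lln}
\frac1n\sum_i\bbE\Big|\bbE[\varphi(X_i,\htheta)\mid\calF_{i-1}]-\int\varphi(x,\htheta)\,\lambda(dx)\Big|\le\sqrt{2C}\,\Big(\frac{2s}n\Big)^{1/4}\to0.
\end{equation}
By orthogonality of martingale differences, it follows that $\frac1n\sum_i\varphi(X_i,\htheta)-\int\varphi(x,\htheta)\lambda(dx)\to0$ in probability. Taking $\varphi=f$ and $\varphi=f^2$ shows that $\bar f\to0$ and $\widehat\sigma^2-\sigma^2(\htheta)\to0$ in probability.

{\bf Step 4.} The variable $w_i-1$ is a sum of independent centered terms bounded by one, with total variance $v-1$. Hence $\bbE w_i^4\le Cv^2$ for an absolute constant $C$. We may therefore apply~\eqref{eq:lln} to $\varphi=w^2f^2/v$. Under $\lambda$ the weight is independent of the data point, so
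\[
\frac1{nv}\sum_i\bbE[\zeta_i^2\mid\calF_{i-1}]-\sigma^2(\htheta)\to0\quad\text{in probability.}
\]
By H\"older's inequality, \eqref{eq:drift} and $\bbE c_i^4\le Cv^2$,
\[
\frac1{nv}\sum_i\bbE c_i^2\le\Big(\frac1{n\sqrt v}\sum_i\bbE|c_i|\Big)^{2/3}C^{1/3}\to0.
\]
Let $\sigma_c=\max(\sigma(\htheta),c)$, which is $\calF_0$-measurable. By the last two displays, the conditional variances of the martingale differences $D_i/(\sigma_c\sqrt{nv})$ have a sum that tends to one in probability. Their fourth moments sum to $O(1/n)$. Under these two conditions, the martingale central limit theorem \citep[Chapter~3]{hall} states that their sum converges in distribution to $N(0,1)$.

The other terms in~\eqref{eq:riskdecomp} are $o_P(\sqrt{v/n})$. For $(\bar w-1)\bar f$, this follows from $\bar f\to0$. For $\frac1n\sum_ic_i$, it follows from~\eqref{eq:drift} and
\[
\varepsilon\log(en)\sqrt{n/v}=O\big(s\sqrt{m/n}\,\log^2n\big)\to0.
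\]
Since $\widehat\sigma/\sigma_c\to1$ in probability, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
{\bf Step 1.} We construct a finite-state algorithm that stays close to~\eqref{eq:sgd}. Put
\[
\delta=\frac1{n^2T},\qquad r=\frac{G\eta}\delta,\qquad\gamma=\frac{\delta e^{-L\eta}}{GT}.
\]
Let $\theta_\circ^{(t)}$ be the deterministic path of~\eqref{eq:sgd} when every batch is empty, and let $C_t$ be the closed ball of radius $r$ around it. The proximal map is nonexpansive, so
\[
\max_{t\le T}\|\htheta^{(t)}-\theta_\circ^{(t)}\|_2\le G\sum_t\alpha_t|S_t|.
\]
The right side has mean $G\eta$. By Markov's inequality, with probability at least $1-\delta$ we have $\htheta^{(t)}\in C_t$ for all $t$.

Choose a $\gamma$-net of $C_t$ with at most $(1+2r/\gamma)^p\le e^s$ points. Define $\check\theta^{(t)}$ from $\check\theta^{(t-1)}$ by applying the update~\eqref{eq:sgd}, projecting onto $C_t$, and moving to a nearest point of the net. The nets do not depend on the data. So this algorithm has the form~\eqref{eq:iter} and satisfies Assumption~\ref{asm:memory}.

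Run both algorithms from the same point with the same batches, and let $e_t=\|\htheta^{(t)}-\check\theta^{(t)}\|_2$. On the event above, $e_t\le(1+\alpha_tL|S_t|)e_{t-1}+\gamma$. Hence
\[
e_T\le\gamma T\prod_t(1+\alpha_tL|S_t|)
\]
on that event. By independence of the batches, the right side has mean at most $\gamma Te^{L\eta}=\delta/G$. Therefore
\begin{equation}\label{eq:couple}
\sup_z|\ell(z;\htheta)-\ell(z;\check\theta^{(T)})|\le\min(1,Ge_T),\qquad\bbE\min(1,Ge_T)\le2\delta.
\end{equation}
The same bounds hold for each leave-one-out run, since its batches are smaller.

{\bf Step 2.} Apply Theorems~\ref{th:approx}--\ref{th:risk} to the finite-state algorithm, and transfer the conclusions using~\eqref{eq:couple}. All changes below are measured in expected absolute value.

Since $|w_i|\le1+T$, each summand in the display of Theorem~\ref{th:smooth} changes by at most $2\delta(T+2)$. Since $|N_i-N_i'|/(2(1-q))\le T$, the quantities $\widehat\Gap$ and $\Gap$ change by at most $4T\delta$ and $4\delta$. The weights in~\eqref{eq:riskhat} have size at most $1+2T$, so $\widehat\Risk$ and $\Risk(\htheta)$ change by at most $2\delta(1+2T)$ and $2\delta$. In each of the three cases the total is at most $8T\delta=8/n^2$.

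Finally, $\sigma^2(\htheta)$ and $\widehat\sigma^2$ change by $O(\delta)$, so the limit theorem also transfers.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
{\bf Part (a).} Divide the points into $k$ groups of equal size. The algorithm stores the total number of visits to each group, so it has at most $(nT+1)^k=e^s$ states. Let $C$ be the final count for the group of point $i$, and define $\ell(i;\htheta)=\one\{C<nm/k\}$.

The count $C$ is binomial, with mean $nm/k$ and variance $\varsigma^2=nm(1-q)/k\ge1$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2\le4\varsigma^4$. H\"older's inequality then gives $\bbE|C-\bbE C|\ge\varsigma/2$. By symmetry within the group,
\[
\bbE\big[(w_i-1)\ell(i;\htheta)\big]=\frac kn\cdot\frac{\bbE|C-\bbE C|}{2(1-q)}\ge\frac14\sqrt{\frac{km}n}.
\]
Theorem~\ref{th:approx} gives the lower bound on $\Gap$. The inequality $\Errb\ge\Gap$ holds because $\ell\in[0,1]$.

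{\bf Part (b).} Divide time into windows of $\tau=\lceil\log(4nR)/q\rceil$ steps, ignoring an incomplete last window. Since $\tau\le2\log(4nR)/q$ and $m\ge2\log(4nR)$, there are at least $m/(4\log(4nR))$ windows. Assign to the windows disjoint lists of at most $s-1$ points each, covering as many points as possible. The number of listed points is
\[
n_0\ge\min\Big\{n,\frac{sm}{8\log(4nR)}\Big\}.
\]

The state consists of $s-1$ marks and a flag, all initially zero. During a window, the marks record which points on its list have been sampled. At the end of the window, algorithm A raises the flag permanently if some point on the list has not been sampled. It then clears the marks. Algorithm B is identical, except that it never raises the flag. The loss is the value of the flag.

On the full data, A raises the flag with probability at most $n(1-q)^\tau\le1/(4R)$. If a listed point is deleted, A raises it with probability one. Deleting an unlisted point has no effect. So $\Gap\ge3n_0/(4n)$ for A, while $\Gap=0$ for B.

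When A and B use the same batches, their $R$ observed runs coincide with probability at least $3/4$. On that event, an estimator returns the same value for both. Its two expected errors therefore sum to at least $9n_0/(16n)$, and one of them is at least $n_0/(4n)$.

Finally, suppose $R\ge8m$. For algorithm A, Cauchy--Schwarz gives
\[
\big|\bbE[(w_i-1)\ell(i;\htheta)]\big|\le\sqrt{\frac{2m}{4R}}\le\frac14.
\]
So $\dtv(\mu_{-i},\widetilde\mu_{-i})\ge3/4-1/4$ for every listed point, and $\Erra\ge n_0/(2n)$.
\end{proof}

\end{document}
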